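\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\ared}{ared}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Vanishing input regularization for discretized integer optimal control in BV with applications to the design of elastic and poroviscoelastic media}
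\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integer optimal control with total variation regularization in any dimension, including problems in which the control selects the principal coefficient of a partial differential equation. The existing convergence theory of sequential linear integer programming excludes such problems and is set in function space. We analyze a variant that works on a grid of width $h$, mollifies the control with radius $\eps$ before it enters the objective, and approximates the total variation with the same kernel. The reduced objective is assumed to have a continuous shape derivative and a gradient that is Lipschitz from $L^r$ to its dual for some $2\le r<\infty$. We prove that if $\eps\to0$, $h=o(\eps^{2-2/r})$, and the stopping and evaluation tolerances are $o(h)$, then the computed controls are relatively compact and all their accumulation points are stationary for the original problem, whatever the initial guesses. The choice $\eps=\sqrt h$ is admissible for every $r$. For $r=2$ the condition reads $\eps/h\to\infty$, and an example shows that no bounded ratio suffices. The result covers perimeter-penalized design with uniformly coercive linear conducting, elastic, or poroviscoelastic materials of any finite contrast, for quadratic objectives and without a volume constraint.
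\end{abstract}

\section{Introduction}

This article concerns the computation of stationary points of
\begin{equation}\label{eq:p}\tag{P}
\min_{w\in\BV(\Omega)}\ J(w):=j(w)+\alpha\TV(w)\quad\text{s.t.}\quad w(x)\in W\ \text{ for a.a. }x\in\Omega .
\end{equation}
Here $\Omega\subset\R^d$, $d\ge1$, is a bounded Lipschitz domain, $W\subset\Z$ is finite, $\alpha>0$, and evaluating $j$ requires the solution of a partial differential equation (PDE). The main example is optimal design with perimeter penalization \cite{AB}, where $w(x)$ is the label of the material placed at $x$.

Leyffer and Manns \cite{LM} introduced the sequential linear integer programming (SLIP) method for \eqref{eq:p} with $d=1$, and Manns and Schiemann \cite{MS} extended it to $d\ge2$. Their proofs need a Hessian that is bounded on $L^1\times L^1$, and the optimality condition for $d\ge2$ needs $\nabla j(w)$ to be a continuous function. The phase-field homotopy of Manns and Nikoli\'c \cite{MN} also assumes differentiability in $L^1$ and a continuous gradient. In optimal design, however, $\nabla j(w)$ is a product of the gradients of the state and the adjoint, and in general it jumps across the very interfaces on which it would have to be evaluated. For scalar principal coefficients, Alalabi, Bociu, and Manns \cite{ABM} recently proved convergence of a trust-region method, but without the integrality constraint.

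Bociu, Manns, Severitt, and Strikwerda \cite{BMSS} showed that the Hessian bound already fails for a one-dimensional poroviscoelastic system. They proposed to replace $j$ by $j\circ K_\eps$, where $K_\eps$ is a mollification, and to drive $\eps$ to zero. For $d=1$ they proved $\Gamma$-convergence and strict convergence of subsequences of the final iterates. They left open whether the limits are stationary.

A computation also involves a grid, on which an interface cannot move by less than one cell. Sequential integer programming on a grid is an established technique in structural optimization \cite{SW,SP}, and threshold dynamics methods combine a mollified design with a nonlocal perimeter \cite{CLWW,GY}. The limit theorems that we know of for such approximations of \eqref{eq:p} concern global minimizers, or local minimizers with a uniform radius \cite{BGHR,GY,SM}. A descent method need not return either. We therefore ask whether the controls that are actually computed approach stationary points of \eqref{eq:p}, and how many cells the mollifier must cover for this to happen.

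\paragraph{Contributions.}
We formulate a grid version of the homotopy of \cite{BMSS}, whose subproblems are finite mixed-integer linear programs. We assume that $\nabla j$ is Lipschitz from $L^r$ to $L^{r'}$ for some $r\in[2,\infty)$ and that $j$ has a continuous shape derivative. Our main result, Theorem~\ref{thm:main}, states that if
\[
\eps\to0,\qquad h=o(\eps^{2-2/r}),
\]
and the tolerances are $o(h)$, then the outputs are relatively compact in $L^1$, every accumulation point is stationary for \eqref{eq:p}, and the objective values converge along the corresponding subsequence. Nothing is assumed about the initial guesses, the iterates, or the regularity of the limit. It suffices to solve each subproblem up to a fixed factor. With $\eps=\sqrt h$ and warm starts, $O(h^{-1}\log^2h)$ subproblems are needed to reach grid width $h$. For $r=2$ the condition $\eps/h\to\infty$ cannot be replaced by any bounded ratio.

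We verify the assumptions for quadratic objectives and a class of uniformly coercive linear systems that contains conductivity, elasticity, and poroviscoelasticity, including their Galerkin approximations. To our knowledge, this is the first proof that a fully discrete method for perimeter-penalized multi-material design has only stationary accumulation points.

The key step is a comparison argument. We shift the content of a ball by exactly one cell and average the change of the objective over the radius of the ball. Each shift is feasible on the grid, and the average, divided by $h$, converges to the shape derivative of $J$. The averaging resembles Glimm's random choice method \cite{Gl}. To identify its limit we use a discrete form of Friedrichs' commutator lemma \cite{Fr} and the principle that convergence of energies implies convergence of first variations, which goes back to Reshetnyak \cite[Theorem 2.39]{AFP} and was used for threshold dynamics by Laux and Otto \cite{LO}. Convergence of the energies is a hypothesis in \cite{LO}. Here it is enforced by resetting the trust-region radius, an idea from \cite{LM,MS,BMSS,MN}. For a fixed smooth interface, the consistency of smoothed and sharp shape derivatives was shown in \cite{ADDM}.

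\paragraph{Structure of the paper.}
Section~\ref{sec:primer} fixes the notation, the assumptions, and the notion of stationarity. Section~\ref{sec:slip} states the algorithm, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:app} treats the design problems. Section~\ref{sec:pin} gives the counterexample for bounded $\eps/h$, and Section~\ref{sec:concl} concludes.

\section{Notation and Primer on Stationarity in BV}\label{sec:primer}

\paragraph{Notation.}
Let $I=[\min W,\max W]$ have length $M\ge1$. After a shift of $W$ we may assume $0\in I$. Let $U$ be the set of measurable functions $\Omega\to I$, equipped with the $L^1$-distance. All $L^s$-norms with $s<\infty$ induce the same topology on $U$. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_s$ for the $L^s$-norm, $s'$ for the conjugate exponent, and $(f,g)=\int_\Omega fg$. Constants $C$ do not depend on the grid width, the mollification radius, the tolerances, or the initial guess.

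The standard mollifier $\eta$ is smooth and radial, has integral one, is positive and strictly radially decreasing in the open unit ball $B_1$, and vanishes outside. We set $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$ and $K_\eps v=(\eta_\eps*v)|_\Omega$, so that $K_\eps U\subset U$.

\paragraph{Functions of Bounded Variation.}
We refer to \cite{AFP,Ma}. The feasible set of \eqref{eq:p} is denoted by $\BV_W(\Omega)$, and we write $Dw=\nu|Dw|$ with $|\nu|=1$. For $v\in U$ let
\[
\TV_\eps(v)=\frac1{c_\eta\eps}\int_\Omega\int_\Omega\eta_\eps(x-y)|v(x)-v(y)|\dd x\dd y,\qquad c_\eta=\int\eta(\zeta)|\zeta_1|\dd\zeta .
\]
D\'avila \cite{Da} proved that $\TV_\eps(v)\to\TV(v)$ as $\eps\to0$ for every $v\in\BV(\Omega)$. A set $S$ of finite perimeter in $\R^d$ satisfies $\|\chi_S(\cdot+z)-\chi_S\|_1\le|z|\Per(S)$, and hence
\begin{equation}\label{eq:per}
\int_S\int_{\R^d\setminus S}\eta_\eps(x-y)\dd x\dd y\le\eps\Per(S).
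\end{equation}
For $X\in C_c^\infty(\Omega;\R^d)$ and small $|t|$, the map $\Phi_t=\mathrm{id}+tX$ is a diffeomorphism of $\Omega$. The coarea formula and \cite[Theorem 17.5]{Ma} give, for $w\in\BV_W(\Omega)$,
\[
\TV'(w;X):=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\TV(w\circ\Phi_t^{-1})=\int_\Omega(\dv X-\nu\cdot\nabla X\,\nu)\dd|Dw| .
\]

\begin{assumption}\label{ass}
The function $j:U\to\R$ has the following properties.
\begin{enumerate}
\item[(i)] There are $r\in[2,\infty)$, $L>0$, and $\nabla j:U\to L^{r'}(\Omega)$ such that, for all $u,v\in U$ and $t\in[0,1]$,
\[
\tfrac{\mathrm d}{\mathrm dt}j(u+t(v-u))=\big(\nabla j(u+t(v-u)),v-u\big),\qquad\|\nabla j(u)-\nabla j(v)\|_{r'}\le L\|u-v\|_r .
\]
\item[(ii)] The shape derivative $j'(v;X)=\frac{\mathrm d}{\mathrm dt}\big|_{t=0}j(v\circ\Phi_t^{-1})$ exists for all $v\in U$ and $X\in C_c^\infty(\Omega;\R^d)$. For fixed $v$ it is linear in $X$ and continuous for the $C^1$-norm. For fixed $X$ it is continuous in $v\in U$.
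\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force up to the end of Section~\ref{sec:conv}. The Hessian bound of \cite{LM,MS} corresponds to $r=1$ in (i), and the $L^2$-bound of \cite{BMSS} to $r=2$. The condition becomes weaker as $r$ grows. It implies that $j$ is bounded and continuous, that $\nabla j$ is bounded in $L^{r'}$, and that
\begin{equation}\label{eq:taylor}
|j(v)-j(u)-(\nabla j(u),v-u)|\le L\|v-u\|_r^2 .
\end{equation}
If $u\in U$ is smooth, then $(u\circ\Phi_t^{-1}-u)/t\to-X\cdot\nabla u$ uniformly, so
\begin{equation}\label{eq:smooth}
j'(u;X)=-(\nabla j(u),X\cdot\nabla u).
\end{equation}

\begin{definition}
A control $w\in\BV_W(\Omega)$ is \emph{stationary} if $j'(w;X)+\alpha\TV'(w;X)=0$ for all $X\in C_c^\infty(\Omega;\R^d)$.
\end{definition}

Every $L^1$-local minimizer of \eqref{eq:p} is stationary, because $w\circ\Phi_t^{-1}$ is feasible and tends to $w$. If $j$ is continuously differentiable in $L^1$ and $\nabla j(w)$ is a continuous function, the definition reduces to the L-stationarity of \cite{LM,MS}; see \cite[Proposition 2.3]{MN}.

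\section{Sequential Linear Integer Programming on a Grid}\label{sec:slip}

The \emph{cells} are the cubes $h(z+[0,1)^d)$, $z\in\Z^d$, and $P_h$ denotes averaging over cells. Let $W_h$ be the finite set of functions $\Omega\to W$ that are constant on the intersection of $\Omega$ with each cell. The algorithm works on $W_h$ with the objective
\[
J_\eps(w)=j(K_\eps w)+\alpha\TV_\eps(w).
\]
Since the PDE is discretized as well, we allow approximations $\tilde\jmath(w)\in\R$ and $\tilde g(w)\in L^1(\Omega)$ of $j(K_\eps w)$ and $\nabla j(K_\eps w)$. In the spirit of \cite{DGN}, we say that they have \emph{accuracy} $\tau\ge0$ if
\begin{equation}\label{eq:oracle}
|j(v)-\tilde\jmath(w)-(\tilde g(w),v-K_\eps w)|\le L\|v-K_\eps w\|_r^2+\tau(1+\TV_\eps(w))
\end{equation}
for all $w\in W_h$ and $v\in U$. The constant $L$ may be enlarged for this purpose, but it must not depend on $h$ or $\eps$. Exact evaluations have accuracy $0$.

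The predicted and the actual reduction of a step from $w$ to $v$ are
\begin{align*}
\pi(w,v)&=(\tilde g(w),K_\eps(w-v))+\alpha\TV_\eps(w)-\alpha\TV_\eps(v),\\
\ared(w,v)&=\tilde\jmath(w)-\tilde\jmath(v)+\alpha\TV_\eps(w)-\alpha\TV_\eps(v).
\end{align*}
We measure a step by its effect on the mollified control:
\begin{equation}\label{eq:N}
N(f):=\max\big\{\|P_h(\eta_\eps*f)\|_1,\ \eps\|P_h(\eta_\eps*f)\|_\infty\big\}\le\max\{\|f\|_1,\eps\|f\|_\infty\}.
\end{equation}
The trust-region subproblem is
\begin{equation}\label{eq:tr}\tag{TR}
\pred(w,\Delta):=\max\{\pi(w,v):\ v\in W_h,\ N(v-w)\le\Delta\}.
\end{equation}
It is a finite mixed-integer linear program, since on grid functions $\TV_\eps$ is a weighted sum of absolute differences of cell values and $N$ is polyhedral. For $\Delta\ge M\eps$ the trust region contains the $L^1$-ball used in \cite{LM,BMSS}. For smaller radii it also limits the pointwise change of the mollified control.

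\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $h,\eps,\theta>0$, an initial guess $w\in W_h$, and fixed constants $\Delta^0>0$, $\sigma\in(0,1)$, $\kappa\in(0,1]$.
\begin{enumerate}\itemsep0pt
\item Set $\Delta\gets\Delta^0$.
\item Find $v\in W_h$ with $N(v-w)\le\Delta$ and $\pi(w,v)\ge\kappa\pred(w,\Delta)$.
\item If $\pi(w,v)\le\theta$, return $w$.
\item If $\ared(w,v)\ge\sigma\pi(w,v)$, set $w\gets v$ and go to line 1.
\item The step is rejected. If $\Delta\le h$, return $w$. Otherwise halve $\Delta$ and go to line 2.
\end{enumerate}

The algorithm terminates, because each accepted step lowers $\tilde\jmath+\alpha\TV_\eps$ by more than $\sigma\theta$. It uses neither shape derivatives nor the values of $r$ and $L$. It differs from the method of \cite{BMSS} in the grid, the use of $\TV_\eps$ and $N$, the inexact solves and evaluations, and the fact that the tolerance $\theta$ will tend to zero.

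\section{Vanishing Input Regularization}\label{sec:conv}

We proceed in four steps. We collect properties of $\TV_\eps$, show that the output of Algorithm~1 almost minimizes $J_\eps$ at all scales between $h$ and $\Delta^0$, compute the effect of one-cell shifts, and combine these results.

\subsection{The Nonlocal Total Variation}

\begin{lemma}\label{lem:trans}
Let $v\in U$, $\eps\le1$, $\Lambda=1+\TV_\eps(v)$, and $u=\eta_\eps*v$. Then, with norms taken over $\R^d$,
\begin{gather}
\|v(\cdot+z)-v\|_1\le C\Lambda(\eps+|z|)\quad\text{for all }z\in\R^d,\label{eq:trans}\\
\|u-v\|_1\le C\Lambda\eps,\quad\|\nabla u\|_1\le C\Lambda,\quad\|\nabla u\|_\infty\le C/\eps,\quad\|\nabla u\|_r^2\le C\Lambda\eps^{-2+2/r}.\label{eq:grad}
\end{gather}
\end{lemma}
\begin{proof}
The function $m(z)=\|v(\cdot+z)-v\|_1$ is even and subadditive. By \eqref{eq:per} with $S=\Omega$, we have $\int\eta_\eps m\le C\Lambda\eps$. For $|z|\le\eps/4$, average $m(z)\le m(z-y)+m(y)$ over $|y|\le\eps/4$. Since $\eta$ is bounded below on the ball of radius $1/2$, this gives $m(z)\le C\Lambda\eps$, and subadditivity yields \eqref{eq:trans}. Next, $\|u-v\|_1\le\int\eta_\eps m$, and $\|\nabla u\|_1\le\int|\nabla\eta_\eps|m$ because $\int\nabla\eta_\eps=0$. Finally, $\|\nabla u\|_\infty\le M\|\nabla\eta_\eps\|_1$, and the $L^r$-bound follows by interpolation.
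\end{proof}

\begin{lemma}\label{lem:limit}
Let $\eps_k\to0$, and let $w_k:\Omega\to W$ satisfy $\sup_k\TV_{\eps_k}(w_k)<\infty$. Then $(w_k)$ is relatively compact in $L^1(\Omega)$. If $w_k\to\bar w$, then $\bar w\in\BV_W(\Omega)$ and $\TV(\bar w)\le\liminf\TV_{\eps_k}(w_k)$. If moreover $\TV_{\eps_k}(w_k)\to\TV(\bar w)$, then the measures
\[
\mathrm d\mu_k=\frac{|w_k(x)-w_k(x-\eps_k\zeta)|}{\eps_k}\,\chi_\Omega(x-\eps_k\zeta)\dd x\dd\zeta,\qquad\mathrm d\mu=|\zeta\cdot\nu(x)|\dd|D\bar w|(x)\dd\zeta
\]
satisfy $\int\psi\dd\mu_k\to\int\psi\dd\mu$ for all bounded continuous $\psi:\Omega\times B_1\to\R$.
\end{lemma}
\begin{proof}
By \eqref{eq:grad}, $K_{\eps_k}w_k$ is bounded in $\BV(\Omega)$ and $K_{\eps_k}w_k-w_k\to0$ in $L^1$. This gives compactness and $\bar w\in\BV_W(\Omega)$. For fixed $\zeta$, the difference quotients of $w_k$ converge to $\zeta\cdot D\bar w$ as distributions on $\Omega$. Lower semicontinuity of the variation and Fatou's lemma in $\zeta$ give
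\begin{equation}\label{eq:lsc}
\int\psi\dd\mu\le\liminf_k\int\psi\dd\mu_k\qquad\text{for continuous }\psi\ge0 .
\end{equation}
We have $\int\eta(\zeta)\dd\mu_k=c_\eta\TV_{\eps_k}(w_k)$ and $\int\eta(\zeta)\dd\mu=c_\eta\TV(\bar w)$, which proves the lower bound.

Now assume that these integrals converge. If $|\psi|\le C\eta$, the last claim follows from \eqref{eq:lsc} applied to $C\eta\pm\psi$. This covers all bounded continuous $\psi$ that vanish for $\zeta$ outside a compact subset of $B_1$. By \eqref{eq:trans}, $\mu_k(\Omega\times A)+\mu(\Omega\times A)\le C|A|$ for Borel sets $A\subset B_1$, so a cutoff in $\zeta$ gives the general case.
\end{proof}

\begin{lemma}\label{lem:recovery}
Let $\eps_k\to0$ and $h_k=o(\eps_k)$. For every $v\in\BV_W(\Omega)$ there are $v_k\in W_{h_k}$ with $v_k\to v$ in $L^1$ and $J_{\eps_k}(v_k)\to J(v)$.
\end{lemma}
\begin{proof}
Let $\hat v$ be the extension of $v$ to $\R^d$ by a constant in $W$. In each cell $Q$ there is a value $a_Q\in W$ with
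\[
\int_Q|\hat v-a_Q|\le h_k^{-d}\int_Q\int_Q|\hat v(x)-\hat v(y)|\dd x\dd y\le Ch_k|D\hat v|(Q).
\]
These values define $v_k$, and $\|v_k-v\|_1\le Ch_k$. Thus $|\TV_{\eps_k}(v_k)-\TV_{\eps_k}(v)|\le Ch_k/\eps_k\to0$. D\'avila's theorem and the continuity of $j$ finish the proof.
\end{proof}

\subsection{Almost Minimality of the Final Iterates}

Let $\omega(\Delta)=\Delta^{2/r}\min\{1,\Delta/\eps\}^{2-2/r}$.

\begin{proposition}\label{prp:almost}
There are $C,\eps_0>0$ such that, for $\max\{\theta,\tau\}\le h\le\eps\le\eps_0$, every output $w$ of Algorithm~1 with evaluations of accuracy $\tau$ satisfies $\TV_\eps(w)\le C$ and
\begin{equation}\label{eq:almost}
J_\eps(w)\le J_\eps(v)+C\big(\theta+\tau+\omega(\Delta)\big)
\end{equation}
for all $\Delta\in[h,\Delta^0]$ and all $v\in W_h$ with $N(v-w)\le\Delta$.
\end{proposition}
\begin{proof}
Choose $\ell>0$ with $M(5\ell)^d\le\Delta^0$, and let $\eps_0=\min\{1,\ell,\Delta^0/M\}$. By \eqref{eq:oracle}, both $\ared(w,v)$ and $J_\eps(w)-J_\eps(v)$ differ from $\pi(w,v)$ by at most
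\[
E(v):=L\|K_\eps(v-w)\|_r^2+2\tau\big(1+\TV_\eps(w)+\TV_\eps(v)\big).
\]
Since $\TV_\eps\le C/\eps$ on $U$, we have $E\le C$. As $j$ is bounded,
\begin{equation}\label{eq:crude}
|\pi(w,v)-\alpha\TV_\eps(w)+\alpha\TV_\eps(v)|\le C\qquad\text{for all }v\in W_h .
\end{equation}

Given $\Delta\in[h,\Delta^0]$, let $\Delta'\in[\Delta,2\Delta)$ be of the form $2^{-l}\Delta^0$. After its last visit to line~1, the algorithm either stopped in line~3 at a radius of at least $\Delta'$, or it rejected a point $v'$ at radius $\Delta'$. A rejection means $(1-\sigma)\pi<\pi-\ared$. Since $\pred(w,\cdot)$ is nondecreasing,
\begin{equation}\label{eq:alt}
\kappa\pred(w,\Delta)\le\theta\qquad\text{or}\qquad\kappa\pred(w,\Delta)\le\pi(w,v')\le\frac{E(v')}{1-\sigma},
\end{equation}
where in the second case $\pi(w,v')>0$ and $N(v'-w)\le2\Delta$. In particular, $\pred(w,\Delta^0)\le C$.

Cover $\Omega$ by a fixed number of cubes of side $\ell$. The $\eps$-neighborhood of each cube lies in a box $S$ that consists of cells and has sides of length at most $5\ell$. Let $v=\min W$ on $S\cap\Omega$ and $v=w$ elsewhere. Then $N(v-w)\le\Delta^0$ by \eqref{eq:N}, so \eqref{eq:crude} gives $\TV_\eps(w)\le\TV_\eps(v)+C$. Together with \eqref{eq:per}, this yields
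\[
\frac1{c_\eta\eps}\int_{S\cap\Omega}\int_{S\cap\Omega}\eta_\eps(x-y)|w(x)-w(y)|\dd x\dd y\le C+\frac{2M}{c_\eta}\Per(S)\le C .
\]
Any two points of $\Omega$ at distance less than $\eps$ lie in a common box. Summing over the boxes gives $\TV_\eps(w)\le C$.

Now let $v\in W_h$ satisfy $\TV_\eps(v)\le C$ and $N(v-w)\le2\Delta$, and put $F=\eta_\eps*(v-w)$. Poincar\'e's inequality on cells, \eqref{eq:grad}, and $h\le\Delta$ give
\[
\|F\|_1\le2\Delta+Ch\|\nabla F\|_1\le C\Delta,\qquad\|F\|_\infty\le2\Delta/\eps+Ch\|\nabla F\|_\infty\le C\Delta/\eps .
\]
Also $\|F\|_\infty\le M$, so interpolation gives $E(v)\le C(\tau+\omega(\Delta))$. This bound applies to $v'$, because $\pi(w,v')>0$ and \eqref{eq:crude} imply $\TV_\eps(v')\le C$. Hence \eqref{eq:alt} gives $\pred(w,\Delta)\le C(\theta+\tau+\omega(\Delta))$. To prove \eqref{eq:almost} we may assume $J_\eps(v)\le J_\eps(w)$. Then $\TV_\eps(v)\le C$, and the claim follows from $J_\eps(w)-J_\eps(v)\le\pred(w,\Delta)+E(v)$.
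\end{proof}

\subsection{Shifting a Ball by One Cell}

Throughout this subsection we consider sequences with
\begin{equation}\label{eq:setting}
\eps_k\to0,\quad h_k=o(\eps_k^{2-2/r}),\quad W_{h_k}\ni w_k\to\bar w\text{ in }L^1,\quad\TV_{\eps_k}(w_k)\to\TV(\bar w)<\infty .
\end{equation}
In particular, $h_k=o(\eps_k)$. We take $k$ large and omit it from the notation.

Fix a positive or negative coordinate vector $e$ and a function $\phi\in C_c^\infty(\Omega;[0,1])$ whose superlevel sets $\{\phi>s\}$, $0<s<1$, are balls. Constants may depend on $\phi$. Let $\phi_h$ take on each cell the value of $\phi$ at its center, and write $f^+=f(\cdot-he)$. For $s\in(0,1)$ define
\[
S_s=\{\phi_h>s\},\qquad v_s=w+\chi_{S_s}(w^+-w).
\]
Both $S_s$ and $S_s-he$ lie in $\Omega$, so $v_s\in W_h$.

\begin{lemma}\label{lem:size}
Under \eqref{eq:setting}, $N(v_s-w)\le Ch$ and $\|K_\eps(v_s-w)\|_r^2\le Ch^2\eps^{-2+2/r}=o(h)$, uniformly in $s$.
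\end{lemma}
\begin{proof}
It suffices to show that $\eta_\eps*(v_s-w)$ is bounded by $Ch$ in $L^1$ and by $Ch/\eps$ in $L^\infty$. Every axis-parallel line meets $S=S_s$ in an interval, so $\Per(S)\le C$. With $f=\chi_Sw$ we have
\[
v_s-w=(f^+-f)+(\chi_S-\chi_S^+)w^+ .
\]
The last term is bounded, and on each line parallel to $e$ it vanishes outside a set of length $2h$. Its convolution with $\eta_\eps$ is therefore bounded by $Ch$ in $L^1$ and by $C\eps^{-d}\eps^{d-1}h$ in $L^\infty$. By \eqref{eq:trans} and the perimeter bound, $\|f(\cdot+z)-f\|_1\le C\eps$ for $|z|\le\eps$. As in Lemma~\ref{lem:trans}, $\nabla\eta_\eps*f$ is then bounded by $C$ in $L^1$ and by $C/\eps$ in $L^\infty$. This gives the bounds for $\eta_\eps*(f^+-f)$.
\end{proof}

\begin{proposition}\label{prp:j}
Under \eqref{eq:setting}, $\displaystyle\frac1h\int_0^1\big(j(K_\eps v_s)-j(K_\eps w)\big)\dd s\to j'(\bar w;\phi e)$.
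\end{proposition}
\begin{proof}
Let $u=\eta_\eps*w$ and $u_t=u(\cdot-te)|_\Omega\in U$. We have $\int_0^1(v_s-w)\dd s=\phi_h(w^+-w)$. By \eqref{eq:taylor} and Lemma~\ref{lem:size}, the expression in the claim equals
\[
\frac1h\big(\nabla j(u_0),\phi\,(u^+-u)+R\big)+o(1),\qquad R:=\eta_\eps*\big(\phi_h(w^+-w)\big)-\phi\,(u^+-u).
\]
To estimate the commutator $R$, put $G_x(y)=\eta_\eps(x-y)(\phi_h(y)-\phi(x))$. Then
\[
R(x)=\int G_x\,(w^+-w)\dd y=\int\big(G_x(y+he)-G_x(y)\big)\big(w(y)-w(x)\big)\dd y,
\]
since the difference of $G_x$ has integral zero. This difference vanishes for $|x-y|>2\eps$. For $|x-y|\le2\eps$ it is bounded by $Ch\eps^{-d}$, because $|\phi_h(y)-\phi(x)|\le C\eps$ and $|\phi_h(y+he)-\phi_h(y)|\le Ch$. Hence $\|R\|_\infty\le Ch$, and $\|R\|_1\le Ch\eps$ by \eqref{eq:trans}. It follows that $|(\nabla j(u_0),R)|\le C\|R\|_r\le Ch\eps^{1/r}=o(h)$.

For the main term we write $u^+-u=-\int_0^h\partial_eu_t\dd t$ on $\Omega$ and apply \eqref{eq:smooth} at $u_t$. For $0\le t\le h$,
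\[
\big|-(\nabla j(u_0),\phi\,\partial_eu_t)-j'(u_t;\phi e)\big|\le L\|u_t-u_0\|_r\|\nabla u\|_r\le Lh\|\nabla u\|_r^2\le Ch\eps^{-2+2/r}\to0 .
\]
By \eqref{eq:grad}, $u_t\to\bar w$ in $L^1(\Omega)$ uniformly in $t\in[0,h]$. Assumption~\ref{ass}(ii) now gives the claim.
\end{proof}

\begin{proposition}\label{prp:tv}
Under \eqref{eq:setting}, $\displaystyle\frac1h\int_0^1\big(\TV_\eps(v_s)-\TV_\eps(w)\big)\dd s\to\TV'(\bar w;\phi e)$.
\end{proposition}
\begin{proof}
Write $D(x,y)=|w(x)-w(y)|$ and
\[
a=\phi_h(x),\quad b=\phi_h(y),\quad a'=\phi_h(x+he),\quad b'=\phi_h(y+he).
\]
The value at $x$ is shifted if $s<a$, and the value at $y$ if $s<b$. Therefore
\begin{align*}
\int_0^1|v_s(x)-v_s(y)|\dd s-D(x,y)={}&(a\wedge b)\,[D(x-he,y-he)-D(x,y)]\\
&+(a-b)_+[D(x-he,y)-D(x,y)]\\
&+(b-a)_+[D(x,y-he)-D(x,y)].
\end{align*}
We multiply by $\eta_\eps(z)$, $z=x-y$, and integrate. As $\phi$ has compact support in $\Omega$, we may integrate over $\R^d\times\R^d$. After translating the variables, the expression in the claim becomes $(c_\eta\eps h)^{-1}\iint G(x,y)D(x,y)\dd x\dd y$, where
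\begin{align*}
G&=\eta_\eps(z)G_1+G_2,\\
G_1&=a'\wedge b'-a\wedge b+(a'-b)_++(b'-a)_+-|a-b|,\\
G_2&=[\eta_\eps(z+he)-\eta_\eps(z)](a'-b)_++[\eta_\eps(z-he)-\eta_\eps(z)](b'-a)_+ .
\end{align*}
The kernel $G$ vanishes for $|z|>2\eps$. For $|z|\le2\eps$, set $c=h\,\partial_e\phi(x)$ and $\delta=a-b$. Then
\[
a'=a+c+O(h\eps),\qquad b'=b+c+O(h\eps),\qquad\delta=\nabla\phi(x)\cdot z+O(h+\eps^2).
\]
The identity $(c+\delta)_++(c-\delta)_+=c+\max\{|c|,|\delta|\}$ gives
\[
G_1=2c+(|c|-|\delta|)_++O(h\eps).
\]
In $G_2$, the two positive parts are $O(\eps)$, and their difference is $\delta+O(h)$. The two brackets equal $\pm h\,\partial_e\eta_\eps(z)+O(h^2\eps^{-d-2})$. With $\rho=h/\eps+\eps\to0$, we obtain
\[
G_2=h\,\partial_e\eta_\eps(z)\,\nabla\phi(x)\cdot z+O(h\rho\,\eps^{-d}).
\]
By \eqref{eq:trans}, $\eps^{-d-1}\iint_{|z|\le2\eps}D\le C$, so the error terms contribute $O(\rho)$. Substituting $z=\eps\zeta$, we find that the expression in the claim equals
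\begin{equation}\label{eq:two}
\frac1{c_\eta}\int\big[2\eta(\zeta)\partial_e\phi(x)+\partial_e\eta(\zeta)\,\nabla\phi(x)\cdot\zeta\big]\dd\mu_k+\frac1{c_\eta}\int\eta(\zeta)\frac{(|c|-|\delta|)_+}{h}\dd\mu_k+O(\rho).
\end{equation}

The second integrand lies between $0$ and $\eta|\nabla\phi|$, and it vanishes unless $|\nabla\phi(x)\cdot\zeta|\le C\rho$. For fixed $\lambda>0$ and large $k$, it is thus bounded by the continuous function
\[
\psi_\lambda(x,\zeta)=\eta(\zeta)\,|\nabla\phi(x)|\,\big(2-|\nabla\phi(x)\cdot\zeta|/\lambda\big)_+ .
\]
Lemma~\ref{lem:limit} gives $\int\psi_\lambda\dd\mu_k\to\int\psi_\lambda\dd\mu$. As $\lambda\to0$, we have $\psi_\lambda(x,\zeta)\to0$ for every $x$ and almost every $\zeta$, so $\int\psi_\lambda\dd\mu\to0$. Hence the second term of \eqref{eq:two} tends to zero.

In the first term, Lemma~\ref{lem:limit} allows us to replace $\mu_k$ by $\mu$ in the limit. For a unit vector $\nu$, radial symmetry gives $\int\eta|\zeta\cdot\nu|\dd\zeta=c_\eta$ and $\int\eta\,\zeta\sgn(\zeta\cdot\nu)\dd\zeta=c_\eta\nu$. An integration by parts in $\zeta$ then yields
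\[
\frac1{c_\eta}\int\big[2\eta\,\partial_e\phi+\partial_e\eta\,\nabla\phi\cdot\zeta\big]|\zeta\cdot\nu|\dd\zeta=\partial_e\phi-(\nabla\phi\cdot\nu)(e\cdot\nu).
\]
This is the integrand of $\TV'(\bar w;\phi e)$.
\end{proof}

\subsection{Convergence to Stationary Points}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let
\begin{equation}\label{eq:rates}
\eps_k\to0,\qquad h_k=o(\eps_k^{2-2/r}),\qquad\theta_k+\tau_k=o(h_k).
\end{equation}
Let $w_k$ be an output of Algorithm~1 with parameters $h_k,\eps_k,\theta_k$, evaluations of accuracy $\tau_k$, and an arbitrary initial guess. Then $(w_k)$ is relatively compact in $L^1(\Omega)$. The limit $\bar w$ of any convergent subsequence belongs to $\BV_W(\Omega)$, and
\begin{enumerate}\itemsep0pt
\item[(a)] $\TV_{\eps_k}(w_k)\to\TV(\bar w)$ and $J_{\eps_k}(w_k)\to J(\bar w)$ along the subsequence;
\item[(b)] $J(\bar w)\le J(v)+C\|v-\bar w\|_1^{2/r}$ for all $v\in\BV_W(\Omega)$;
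\item[(c)] $\bar w$ is stationary for \eqref{eq:p}.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prp:almost} applies for large $k$. With Lemma~\ref{lem:limit} it gives compactness and, along a subsequence with $w_k\to\bar w$, both $\bar w\in\BV_W(\Omega)$ and $\TV(\bar w)\le\liminf\TV_{\eps_k}(w_k)\le C$. Also $j(K_{\eps_k}w_k)\to j(\bar w)$.

Let $v\in\BV_W(\Omega)$ and $\|v-\bar w\|_1<\Delta\le\Delta^0$, and take $v_k$ from Lemma~\ref{lem:recovery}. By \eqref{eq:N}, $N(v_k-w_k)\le\Delta$ for large $k$, so \eqref{eq:almost} gives
\[
\limsup_kJ_{\eps_k}(w_k)\le J(v)+C\Delta^{2/r}.
\]
Taking $v=\bar w$ and $\Delta\to0$ proves (a). Letting $\Delta$ decrease to $\|v-\bar w\|_1$ proves (b) for $\|v-\bar w\|_1<\Delta^0$. For all other $v$, (b) holds with a larger constant because $J(\bar w)-\inf J\le C$.

By (a), the subsequence satisfies \eqref{eq:setting}. Fix $\phi$ and $e$ as in the previous subsection. By Lemma~\ref{lem:size} we may apply \eqref{eq:almost} to $v_s$ with $\Delta=Ch_k$. Since $\omega(Ch_k)\le Ch_k^2\eps_k^{-2+2/r}$, condition \eqref{eq:rates} gives
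\[
J_{\eps_k}(v_s)-J_{\eps_k}(w_k)\ge-o(h_k)\qquad\text{uniformly in }s\in(0,1).
\]
We integrate over $s$, divide by $h_k$, and use Propositions~\ref{prp:j} and~\ref{prp:tv} to obtain
\[
j'(\bar w;\phi e)+\alpha\TV'(\bar w;\phi e)\ge0 .
\]
The same holds with $-e$ in place of $e$, so equality holds.

Finally, let $X\in C_c^\infty(\Omega;\R^d)$. It is the $C^1$-limit of $\eta_\rho*X$ as $\rho\to0$. For small $\rho$, this convolution is a $C^1$-limit of Riemann sums, which are linear combinations of the fields $\eta_\rho(\cdot-y)e_i$ with $y\in\operatorname{supp}X$. Each of these is a multiple of an admissible field $\phi e$. Linearity and continuity in $X$ give (c).
\end{proof}

The following homotopy can be run without knowing $r$.

\begin{corollary}\label{cor:homotopy}
Let Assumption~\ref{ass} hold. Let $h_k=2^{-k}$, $\eps_k=\sqrt{h_k}$, $\theta_k=h_k/k$, and $\tau_k=o(h_k)$, and start run $k$ from the output of run $k-1$. Then the conclusions of Theorem~\ref{thm:main} hold, and the first $k$ runs together solve $O(h_k^{-1}\log^2h_k)$ subproblems.
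\end{corollary}
\begin{proof}
We have $h_k\eps_k^{-2+2/r}=h_k^{1/r}\to0$, so \eqref{eq:rates} holds. For large $k$, Proposition~\ref{prp:almost} and \eqref{eq:trans} give $\TV_{\eps_k}(w_{k-1})\le C(\eps_{k-1}+\eps_k)/\eps_k\le C$, and $\tilde\jmath$ is uniformly bounded by \eqref{eq:oracle}. Thus run $k$ accepts at most $C/\theta_k=Ck2^k$ steps. Each iterate requires at most $Ck$ subproblems. Summing over the runs gives the bound.
\end{proof}

\begin{corollary}\label{cor:regular}
In the setting of Theorem~\ref{thm:main}, assume $d\ge2$, $r<2d/(d-1)$, and $\nabla j(\bar w)\in L^s(\Omega)$ for some $s>d$. Then, after a change on a null set, the boundary in $\Omega$ of each superlevel set of $\bar w$ is a $C^{1,\gamma}$-hypersurface for some $\gamma>0$, outside a relatively closed set that is empty for $d\le7$ and has Hausdorff dimension at most $d-8$ otherwise.
\end{corollary}
\begin{proof}
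Theorem~\ref{thm:main}(b), \eqref{eq:taylor}, and H\"older's inequality give $\TV(\bar w)\le\TV(v)+C\|v-\bar w\|_1^\beta$ on $\BV_W(\Omega)$, where $\beta=\min\{2/r,1-1/s\}>1-1/d$. Write $W=\{a_0<\dots<a_n\}$ and $E_l=\{\bar w\ge a_l\}$. Fix $i\ge1$ and a ball of radius $\rho$ that is compactly contained in $\Omega$. Let $F$ minimize the relative perimeter $\Per_\Omega$ among all sets that agree with $E_i$ outside the ball.

For $l<i$, the set $E_l\cap F$ competes with $F$. Submodularity of the perimeter therefore gives $\Per_\Omega(E_l\cup F)\le\Per_\Omega(E_l)$. Likewise, $\Per_\Omega(E_l\cap F)\le\Per_\Omega(E_l)$ for $l>i$. Let $v$ have the nested superlevel sets $E_l\cup F$ for $l<i$, $F$ for $l=i$, and $E_l\cap F$ for $l>i$. The coarea formula yields $\Per_\Omega(E_i)\le\Per_\Omega(F)+C\rho^{d\beta}$. By Tamanini's theorem \cite{Ta}, a set that satisfies this inequality in all such balls with an exponent $d\beta>d-1$ has the stated regularity.
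\end{proof}

\section{Application to the Design of Elastic and Porous Media}\label{sec:app}

\textbf{PDE Model.}
To treat stationary and time-dependent systems together, we let the state take values in a product $H=H_1\times\dots\times H_m$ of separable Hilbert spaces. Let $\Gamma_i\subset\partial\Omega$ be closed, and let $\V=\prod_iH^1_{\Gamma_i}(\Omega;H_i)$ consist of the $H^1$-functions whose $i$th component vanishes on $\Gamma_i$. We write $\D y=(y,\nabla y)$, which takes values in the Hilbert space $\mathbb H$ formed by $1+d$ copies of $H$. For $v\in U$, the state $y\in\V$, with $Y=\D y$, and the objective are defined by
\begin{gather}
\int_\Omega\langle A(v)Y,\D\varphi\rangle=f(\varphi)\quad\text{for all }\varphi\in\V,\label{eq:state}\\
j(v)=\frac12\int_\Omega\langle B(v)Y,Y\rangle+g(y)+\int_\Omega c(v).\label{eq:obj}
\end{gather}
The last term is a material cost. Compliance corresponds to $B=0$ and $g=f$. Quadratic tracking and stress functionals are also of this form.

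\begin{assumption}\label{ass:pde}
We assume the following.
\begin{enumerate}\itemsep0pt
\item Each set $\Omega\cup(\partial\Omega\setminus\Gamma_i)$ is regular in the sense of Gr\"oger \cite[Definition 2]{Gr}.
\item $A,B\in C^2(I;\mathcal L(\mathbb H))$ and $c\in C^2(I)$, and the values of $B$ are self-adjoint.
\item There is $c_0>0$ with $\int_\Omega\langle A(v)\D\varphi,\D\varphi\rangle\ge c_0\|\D\varphi\|_2^2$ for all $v\in U$ and $\varphi\in\V$.
\item $f(\varphi)=\int_\Omega\langle f_0,\varphi\rangle+\int_{\partial\Omega}\langle f_1,\varphi\rangle$ with $f_0\in C^1(\overline\Omega;H)$ and $f_1\in L^\infty(\partial\Omega;H)$. The functional $g$ has the same form, with densities $g_0$ and $g_1$.
\end{enumerate}
\end{assumption}

\subsection{Verification of Assumption~\ref{ass}}

The next lemma is the estimate of Meyers \cite{Me} and Gr\"oger \cite{Gr}. We repeat their argument to cover Hilbert space values.

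\begin{lemma}\label{lem:meyers}
Under Assumption~\ref{ass:pde} there are $q>2$ and $C>0$ with the following property. If $v\in U$, $F\in L^q(\Omega;\mathbb H)$, and $Y\in\D\V$ satisfies $\int\langle A(v)Y-F,\D\varphi\rangle=0$ for all $\varphi\in\V$, then $\|Y\|_q\le C\|F\|_q$. The same holds with $A^*$ in place of $A$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega;\mathbb H)$ onto $\D\V$. By \cite[Theorem 3]{Gr}, the scalar operator $1-\Delta:W^{1,q_0}_{\Gamma_i}\to W^{-1,q_0}_{\Gamma_i}$ is an isomorphism for some $q_0>2$, which we may choose independent of $i$. Thus $\Pi$ is bounded on $L^{q_0}$ when all $H_i=\R$. Bounded operators on $L^{q_0}$ extend to Hilbert space valued functions by the Marcinkiewicz--Zygmund theorem, so this remains true in general.

For a suitable $t>0$, coercivity shows that the norm of $\mathcal S=\Pi(1-tA(v))\Pi$ on $L^2$ is bounded by a constant less than one, uniformly in $v$. Its norm on $L^{q_0}$ is uniformly bounded. By Riesz--Thorin interpolation, $\mathcal S$ is a uniform contraction on $L^q$ for $q>2$ close to $2$. The equation reads $Y=\mathcal SY+t\Pi F$, and the Neumann series gives the claim.
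\end{proof}

For scalar equations, the Lipschitz estimate in the following theorem is contained in \cite[Theorem 2.13]{ABM}.

\begin{theorem}\label{thm:pde}
Under Assumption~\ref{ass:pde}, the objective \eqref{eq:obj} satisfies Assumption~\ref{ass} with $r=2q/(q-2)$, and $\nabla j$ is bounded in $L^{q/2}(\Omega)$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:homotopy} apply. If $d\ge2$ and Lemma~\ref{lem:meyers} holds with some $q>2d$, then Corollary~\ref{cor:regular} applies as well.
\end{theorem}
\begin{proof}
Define the adjoint state $z\in\V$, with $Z=\D z$, by
\[
\int_\Omega\langle A(v)\D\varphi,Z\rangle=\int_\Omega\langle B(v)Y,\D\varphi\rangle+g(\varphi)\quad\text{for all }\varphi\in\V .
\]
The trace theorem in $W^{1,1}$ gives $|f(\varphi)|+|g(\varphi)|\le C\|\D\varphi\|_1$. By the Hahn--Banach theorem, $f$ and $g$ have the form $\int\langle F,\D\varphi\rangle$ with bounded $F$. Lemma~\ref{lem:meyers} thus gives $\|Y\|_q+\|Z\|_q\le C$ on $U$. Along a segment in $U$ the coefficients are continuously differentiable in $L^\infty$, and the adjoint calculus gives
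\begin{equation}\label{eq:gradient}
\nabla j(v)=\tfrac12\langle B'(v)Y,Y\rangle-\langle A'(v)Y,Z\rangle+c'(v),
\end{equation}
which is bounded in $L^{q/2}$. Subtracting the equations for $v_1,v_2\in U$ and using coercivity and $\frac1r+\frac1q=\frac12$, we obtain
\begin{equation}\label{eq:lip}
\|Y_1-Y_2\|_2+\|Z_1-Z_2\|_2\le C\|v_1-v_2\|_r .
\end{equation}
Since $\frac12+\frac1q=\frac1r+\frac2q=\frac1{r'}$, H\"older's inequality in \eqref{eq:gradient} proves Assumption~\ref{ass}(i).

For (ii), we pull the problem for $v\circ\Phi_t^{-1}$ back by $\Phi_t$. This preserves $\V$ and the boundary integrals. Let $\Theta_t(\xi_0,\xi)=(\xi_0,\xi(\nabla\Phi_t)^{-1})$ on $\mathbb H$. The coefficient $A(v)$ becomes $\det(\nabla\Phi_t)\,\Theta_t^*A(v)\Theta_t$, and $B(v)$ transforms in the same way. The densities $f_0$, $g_0$, and $c(v)$ become $f_0\circ\Phi_t$, $g_0\circ\Phi_t$, and $c(v)$, each multiplied by $\det\nabla\Phi_t$. All of these are differentiable in $t$ with values in $L^\infty$. With $\dot\Theta(\xi_0,\xi)=(0,-\xi\nabla X)$, the derivatives at $t=0$ are
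\[
\dot A=(\dv X)A(v)+\dot\Theta^*A(v)+A(v)\dot\Theta,\qquad\dot f_0=(\dv X)f_0+(X\cdot\nabla)f_0,
\]
and likewise for $\dot B$ and $\dot g_0$. The adjoint calculus gives
\[
j'(v;X)=\int_\Omega\Big(\tfrac12\langle\dot BY,Y\rangle-\langle\dot AY,Z\rangle+\langle\dot f_0,z\rangle+\langle\dot g_0,y\rangle+c(v)\dv X\Big).
\]
This expression is linear in $X$ and bounded by $C\|X\|_{C^1}$. It is continuous in $v$ by \eqref{eq:lip} and the $L^q$-bounds. Finally, $q>2d$ implies $r<2d/(d-1)$ and $q/2>d$.
\end{proof}

\subsection{Galerkin Approximation of the State}

Let $\V_h\subset\V$ be a finite-dimensional subspace. For $w\in W_h$ and $u=K_\eps w$, define $\tilde\jmath(w)$ and $\tilde g(w)$ by \eqref{eq:obj} and \eqref{eq:gradient} at $u$, with the Galerkin state and adjoint in place of the exact ones. Let $\varrho(w)$ be the sum of the $L^2$-distances of the exact $Y$ and $Z$ from $\D\V_h$.

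\begin{proposition}\label{prp:galerkin}
Let Assumption~\ref{ass:pde} hold. If $\varrho(w)^2\le\tau(1+\TV_\eps(w))$ for all $w\in W_h$, then these evaluations have accuracy $C\tau$.
\end{proposition}
\begin{proof}
Let $Y_h$ and $Z_h$ be the Galerkin counterparts of $Y$ and $Z$. C\'ea's lemma gives $\|Y-Y_h\|_2+\|Z-Z_h\|_2\le C\varrho$. By the adjoint equation and Galerkin orthogonality,
\[
\tilde\jmath(w)-j(u)=\int_\Omega\langle A(u)(Y_h-Y),Z-Z_h\rangle+\frac12\int_\Omega\langle B(u)(Y_h-Y),Y_h-Y\rangle=O(\varrho^2).
\]
Each term of $\tilde g(w)-\nabla j(u)$ is a product of two errors, or of one error and $Y$ or $Z$. Hence, for $v\in U$,
\[
|(\tilde g(w)-\nabla j(u),v-u)|\le C\varrho^2+C\varrho\|v-u\|_r\le C\varrho^2+\|v-u\|_r^2 .
\]
Together with \eqref{eq:taylor}, this gives \eqref{eq:oracle} with $L+1$ in place of $L$.
\end{proof}

Since $W_h$ is finite, any prescribed positive accuracy is reached by a sufficiently fine space $\V_h$. In the first example below, the control grid itself is fine enough.

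\subsection{Examples}

\subsubsection{Conductivity}
Consider $-\dv(a(v)\nabla y)=f_0$ with $y=0$ on $\partial\Omega$ and a positive function $a\in C^2(I)$. Coercivity follows from Poincar\'e's inequality for any contrast $\max a/\min a$.

Suppose now that $\Omega$ is a box made of cells, that the objective does not involve $\nabla y$, and that $\V_h$ consists of the continuous multilinear finite elements on the same cells. For $u=K_\eps w$ we have $-\Delta y=(f_0+a'(u)\nabla u\cdot\nabla y)/a(u)$. Elliptic regularity on convex domains and Lemma~\ref{lem:meyers} give $\|y\|_{H^2}\le C(1+\|\nabla u\|_r)$, and the same holds for $z$. By \eqref{eq:grad},
\[
\varrho(w)^2\le Ch^2\eps^{-2+2/r}(1+\TV_\eps(w)).
\]
The accuracy is therefore $o(h)$ whenever $h=o(\eps^{2-2/r})$, and Theorem~\ref{thm:main} holds with a single grid for the control and the state. On a box, $\nabla\Delta^{-1}\dv$ is bounded on $L^q$ for all $1<q<\infty$, by odd reflection. A Neumann series then gives Lemma~\ref{lem:meyers} with some $q>2d$ if the contrast is close enough to one, so that Corollary~\ref{cor:regular} applies in that case.

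\subsubsection{Elasticity}
Let $H=\R^d$, and let $\nabla^s$ denote the symmetric gradient. Consider the form $\int\mathbb C(v)\nabla^sy:\nabla^s\varphi$, where the elasticity tensor $\mathbb C$ is a $C^2$-function on $I$ whose values are positive definite on symmetric matrices. If the body is clamped on a boundary part of positive measure, Korn's inequality gives coercivity. Theorem~\ref{thm:pde} thus covers compliance minimization, compliant mechanisms, and quadratic stress objectives.

\subsubsection{Poroviscoelasticity}
We finally consider the mixture model of \cite{BMSS} in $d=3$, where the control now selects the material at each point. The displacement $\mathbf u$ and the pressure $p$ satisfy
\begin{gather*}
-\dv\big(\delta\,\mathbb C_{\mathrm v}(v)\nabla^s\mathbf u_t+\mathbb C_{\mathrm e}(v)\nabla^s\mathbf u-p\,\mathbf I\big)=\mathbf F,\\
\dv\mathbf u_t-\dv(k(v)\nabla p)=S
\end{gather*}
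in $\Omega\times(0,T)$, with $\delta>0$ and $\mathbf u(0)=0$. The tensors $\mathbb C_{\mathrm v}$ and $\mathbb C_{\mathrm e}$ are as in the previous example, and $k\in C^2(I)$ is positive. The functions $\mathbf u$ and $p$ vanish on boundary parts of positive measure that satisfy item~1 of Assumption~\ref{ass:pde}. The traction and the normal flux are prescribed on the respective complements. The objective is $\frac12\|\mathbf u-\mathbf u_d\|^2+\frac12\|p-p_d\|^2$ in $L^2(\Omega\times(0,T))$. As functions of $x$ with values in $L^2(0,T)$, the data $\mathbf F,S,\mathbf u_d,p_d$ are assumed to be $C^1$ on $\overline\Omega$, and the boundary data to be bounded.

Take $H=L^2(0,T)^3\times L^2(0,T)$ and $y=(\mathbf u_t,p)$. Since integration in time is a bounded operator on $L^2(0,T)$, the weak formulation has the form \eqref{eq:state}, and the objective has the form \eqref{eq:obj} up to a constant. When we test with $(\mathbf u_t,p)$, the coupling terms cancel, and we are left with
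\[
\int_0^T\!\!\int_\Omega\big(\delta\,\mathbb C_{\mathrm v}\nabla^s\mathbf u_t:\nabla^s\mathbf u_t+k|\nabla p|^2\big)+\frac12\int_\Omega\mathbb C_{\mathrm e}\nabla^s\mathbf u(T):\nabla^s\mathbf u(T).
\]
The inequalities of Korn and Poincar\'e give coercivity, so Theorem~\ref{thm:pde} applies.

\section{Pinning for Bounded Resolution}\label{sec:pin}

For $r=2$, Theorem~\ref{thm:main} requires $\eps/h\to\infty$. We show that no fixed number of cells per mollifier radius is enough, and that the input regularization cannot be omitted. Pinning by a grid is well known for discrete interface motions \cite{BGN}. The calibration below is a localized form of the one in \cite{Pa}.

Let $\Omega=(-1,1)^d$, $W=\{-1,1\}$, $\gamma=4^{-d}/2$, and
\[
j(v)=\int_\Omega\big(\gamma x_1v-\tfrac12v^2\big)\dd x,\qquad w_a(x)=\sgn(x_1-a).
\]
Then $\nabla j(v)=\gamma x_1-v$ and $j'(v;X)=\int_\Omega(\gamma v\dv(x_1X)-\frac12v^2\dv X)$, so Assumption~\ref{ass} holds with $r=2$. We have $\TV'(w_a;X)=0$ and $j'(w_a;X)=-2\gamma a\int_{\{x_1=a\}}X_1$. Hence $w_a$ is not stationary for $0<a<1$.

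\begin{theorem}\label{thm:pin}
For every $d\ge1$ there is $\alpha>0$ such that the following hold for this problem, with exact evaluations and arbitrary $\Delta^0,\sigma,\kappa,\theta$.
\begin{enumerate}\itemsep0pt
\item[(a)] For every $n\ge1$ there is a dyadic $a\in(0,\frac14]$ such that Algorithm~1, started from $w_a$, returns $w_a$ for all sufficiently small $h=2^{-k}$ and all $\eps\in[h,nh]$.
\item[(b)] If $K_\eps$ is replaced by the identity in the objective and its linearization, then the algorithm, started from $w_a$, returns $w_a$ for every dyadic $a\in(0,\frac14]$ and all sufficiently small $h=2^{-k}$ and $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For small $h$ we have $w_a\in W_h$. It suffices to show $\pi(w_a,v)\le0$ for all $v\in W_h$. Let $\eps\le1/16$.

We first bound the change of $\TV_\eps$. Let $\beta:\R\to[0,1]$ be Lipschitz, equal to one on $[-\frac12,\frac12]$, and zero outside $[-\frac34,\frac34]$. Set $\xi(x,y)=\sgn(x_1-y_1)\,\beta(\frac{x_1+y_1}2)$. Then $|v(x)-v(y)|\ge\xi(x,y)(v(x)-v(y))$, with equality if $v=w_a$ and $|x-y|<\eps$. Since $\xi$ is antisymmetric,
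\[
\TV_\eps(v)-\TV_\eps(w_a)\ge(b,v-w_a),\qquad b(x)=\frac2{c_\eta\eps}\int_\Omega\eta_\eps(x-y)\xi(x,y)\dd y .
\]
We have $b(x)=0$ for $|x_1|>1-\eps$. For the other $x$, reflecting $y_1$ about $x_1$ shows that $|b|\le C_d$ and that $b(x)=0$ for $|x_1|\le\frac12-\eps$. We choose $\alpha=\gamma/C_d$.

The operator $K_\eps$ is self-adjoint, $v-w_a=-w_a|v-w_a|$, and $|v-w_a|$ is constant on cells. Therefore
\[
-\pi(w_a,v)\ge\int_\Omega(m-\alpha|b|)\,|v-w_a|,\qquad m=P_h\big(w_aK_\eps^2w_a-\gamma w_aK_\eps x_1\big).
\]
In case (b), this holds with the identity in place of $K_\eps$. Then $m\ge1-\gamma\ge\alpha|b|$, which proves (b).

In case (a), consider first the cells at distance at least $2\eps$ from the plane $\{x_1=a\}$. There $w_aK_\eps^2w_a=K_\eps^21\ge4^{-d}$, because $K_\eps1\ge2^{-d}$ on $\Omega$. Thus $m\ge\gamma\ge\alpha|b|$.

The remaining cells lie within $3\eps$ of the plane. On them, $b=0$ and $|K_\eps x_1|\le a+4\eps$. Let $y^*$ be the reflection of $y$ in the plane. If a function $f$ is odd under this reflection near the plane and positive on its right, then so is $K_\eps f$ in a smaller neighborhood. Indeed, for $x_1>a$,
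\[
K_\eps f(x)=\int_{\Omega\cap\{y_1>a\}}\big(\eta_\eps(x-y)-\eta_\eps(x-y^*)\big)f(y)\dd y>0 .
\]
Hence the cell averages of $w_aK_\eps^2w_a$ are positive. After scaling by $h$, such an average is a continuous function of $\eps/h\in[1,n]$. It depends otherwise only on the position of the cell relative to the plane and to the faces of $\Omega$ within distance $2nh$, for which there are finitely many possibilities. The averages are therefore bounded below by some $c_n>0$ that is independent of $a$ and of small $h$. If $a\le c_n/2$ and $4nh\le c_n/2$, then $m\ge0$ on these cells. This proves (a).
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass} and the parameter condition \eqref{eq:rates}, input regularization makes sequential integer programming on a grid consistent with the first-order condition of \eqref{eq:p}. The method uses only adjoint gradients at mollified designs, and its accumulation points are stationary for the sharp-interface problem. This includes the design of uniformly coercive linear conducting, elastic, and poroviscoelastic media. For $r=2$, the requirement that the mollifier cover a growing number of cells is sufficient and cannot be dropped.

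We have not shown that the exponent $2-2/r$ is optimal for $r>2$, that the whole sequence converges, or that the limits are local minimizers. Stationarity refers to deformations with compact support in $\Omega$. Void phases and hard volume constraints are not covered. Finally, Corollary~\ref{cor:homotopy} counts the subproblems and does not bound the cost of solving them.

\end{document}
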